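# There is no smallest channel relative entropy, but one is smallest up to an optimal factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel relative entropy is a normalized function of two finite-dimensional quantum channels that is monotone under superchannels and additive under tensor products. Gour proved that every such function lies between the min and max channel divergences. We determine how far the lower bound can be raised. The pointwise minimum of all channel relative entropies is the regularized min divergence, and we show with qubit channels that this quantity is not additive. Hence there is no smallest channel relative entropy. For every $\alpha\in[0,1)$, there is also no smallest one among those that extend the classical Rényi divergence of order $\alpha$. We then prove that the regularized min divergence of any finite tensor product is at most twice the sum of its values on the factors. It follows, non-constructively, that some channel relative entropy is at most twice every other one. The factor two is optimal.

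## I. Introduction

Two requirements on a measure of distinguishability are especially natural: it should not grow under processing, and it should add up over independent systems. For quantum states, the normalized measures with these properties are called relative entropies. They have a largest member, $D_{\max}$, and a smallest member, $D_{\min}$ [2].

Gour [1] carried these axioms over to channels. He showed that every channel relative entropy lies between the channel versions of $D_{\min}$ and $D_{\max}$ [1, Theorem 1]. He also showed that there is a smallest one among those that extend the Kullback–Leibler divergence [1, Theorem 9].

The upper bound cannot be improved, because $D_{\max}$ is additive on channels. The lower bound can. Distinct unitary channels become perfectly distinguishable after finitely many parallel uses [3], so $D_{\min}$ is not additive on channels; see [4, 5] for perfect parallel discrimination in general. The natural replacement is the regularization $D_{\min}^{\rm reg}$, which is the parallel rate of exact distillation of distinguishability [6].

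For Rényi orders $\alpha\geq1$, regularization restores additivity. The single-copy Umegaki channel divergence is not additive [7], and the failure is generic [10]. Nevertheless, its regularization and those of the sandwiched Rényi divergences with $\alpha>1$ obey chain rules [7, 8] and are therefore additive [9]. These results leave open what happens below order one, and in particular whether there is a smallest channel relative entropy.

In this paper we show that regularization does not restore additivity below order one, and we find the exact size of the failure for the min divergence. For any finite family of channel pairs,

$$
\sum_i D^{\rm reg}_{\min}(\mathcal M_i\|\mathcal N_i)\;\leq\; D^{\rm reg}_{\min}\Big(\bigotimes_i\mathcal M_i\Big\|\bigotimes_i\mathcal N_i\Big)\;\leq\;2\sum_i D^{\rm reg}_{\min}(\mathcal M_i\|\mathcal N_i).
$$

The constant depends neither on the dimensions nor on the number of factors, and two pairs of qubit channels show that it cannot be lowered.

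The proofs encode an input state $\rho$ on $n$ copies in the polynomial $c\mapsto{\rm Tr}[\rho\,c^{\otimes n}]$. For the example, we use the fact that positivity of $\rho$ restricts the zeros of this polynomial. For the upper bound, we construct input states from a class of plurisubharmonic functions. This step is a matrix counterpart of the theorem of Bergweiler and Eremenko on polynomials with positive coefficients [12].

Section II fixes notation and states the results we quote. Sections III and IV present the theorems, and Section V gives applications. The proofs are in the supplemental material.

## II. Preliminaries

### A. Notations

All systems are finite dimensional, and $\log$ is to base two. We write $\mathfrak L(A)$ for the operators on $A$ and $\mathfrak D(A)$ for the states. The operator norm is $\|c\|$, the Frobenius norm is $|c|$, and ${\rm Re}\,c=(c+c^\dagger)/2$. The Choi matrix of $\mathcal N$ is $J_{\mathcal N}$.

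A pair of channels $\mathcal M,\mathcal N\in{\rm CPTP}(A\to B)$ is denoted by $\Xi=(\mathcal M,\mathcal N)$. Tensor products of pairs are taken componentwise. States are channels with $|A|=1$, and a pair of states is denoted by $\Sigma$.

### B. Divergences

Following [1], a *channel relative entropy* is a function $\mathbb D$ from channel pairs to $[0,\infty]$ with three properties:

1. It does not increase when the same superchannel is applied to both channels.
2. It is additive: $\mathbb D(\Xi_1\otimes\Xi_2)=\mathbb D(\Xi_1)+\mathbb D(\Xi_2)$.
3. It equals $1$ on the qubit pair $(|0\rangle\langle0|,I/2)$.

A *quantum relative entropy* $\mathbf D$ is defined in the same way on pairs of states. An example is $D_{\min}(\rho\|\sigma)=-\log{\rm Tr}[\sigma\Pi_\rho]$, where $\Pi_\rho$ projects onto the support of $\rho$. We put

$$
\mathbf D(\Xi)=\sup_{\psi^{RA}}\mathbf D\big(\mathcal M(\psi)\|\mathcal N(\psi)\big),\qquad \mathbf D^{\rm reg}(\Xi)=\lim_{n\to\infty}\tfrac1n\mathbf D(\Xi^{\otimes n}).
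$$

Pure inputs $\psi$ suffice, and the limit is also a supremum over $n$. The function $\mathbf D^{\rm reg}$ is monotone and superadditive, and it is a lower bound on every channel relative entropy that reduces to $\mathbf D$ on states [1]. Its definition gives

$$
\mathbf D^{\rm reg}(\Xi^{\otimes m}\otimes\Sigma)=m\,\mathbf D^{\rm reg}(\Xi)+\mathbf D(\Sigma).\tag{1}
$$

We will need a Kraus form of $D_{\min}(\Xi)$. Let $\{K_i\}$ and $\{L_j\}$ be Kraus operators of $\mathcal M$ and $\mathcal N$. Define an isometry $V:A\to BE$ and a linear space $\mathfrak X$ of operators $A\to BE$ by

$$
V=\sum_jL_j\otimes|j\rangle,\qquad \mathfrak X=\Big\{\sum_jX_j\otimes|j\rangle:\ X_j\in{\rm span}\{K_i\}\Big\}.
$$

Let $\psi$ purify $\rho\in\mathfrak D(A)$. Then $\beta_\rho:={\rm Tr}[\mathcal N(\psi)\Pi_{\mathcal M(\psi)}]$ is the squared norm of the projection of $V|\psi\rangle$ onto $\mathfrak X|\psi\rangle$. Hence $\beta_\rho$ is the smallest number such that

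$$
\big|{\rm Tr}[\rho X^\dagger V]\big|^2\leq\beta_\rho\,{\rm Tr}[\rho X^\dagger X]\qquad\forall X\in\mathfrak X,\tag{2}
$$

and $D_{\min}(\Xi)=-\log\inf_\rho\beta_\rho$. For a tensor product of pairs we use the tensor products of the isometries $V$ and of the spaces $\mathfrak X$.

If $J_{\mathcal N}>0$, the $L_j$ span all operators $A\to B$. Since $c=\sum_iK_i^\dagger(K_ic)$ for every $c$, we then have

$$
\{X^\dagger V:X\in\mathfrak X\}=\mathfrak L(A).\tag{3}
$$

### C. Positive polynomials and plurisubharmonic functions

We abbreviate plurisubharmonic to psh and refer to [20] for the basic properties of such functions.

**Theorem (Obrechkoff [11]).** *Let $0<\phi<\pi/2$. A nonzero polynomial of degree at most $n$ with nonnegative coefficients has at most $2\phi n/\pi$ zeros in $\{z\neq0:|\arg z|\leq\phi\}$, counted with multiplicity.*

**Theorem (Hörmander [13, Theorem 4.4.2]).** *Let $\varphi$ be psh on $\mathbb C^k$, and let $\xi$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\xi|^2e^{-\varphi}<\infty$. Then $\bar\partial q=\xi$ has a solution with*

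$$
\int|q|^2e^{-\varphi}(1+|z|^2)^{-2}\leq\int|\xi|^2e^{-\varphi}.
$$

A *Hermitian kernel* of degree $n$ on a complex vector space is a polynomial $p(g,h)$ that is homogeneous of degree $n$ in $\bar g$ and in $h$, and satisfies $p(h,g)=\overline{p(g,h)}$. We write $p\succeq0$ if $p(g,h)=\sum_i\overline{e_i(g)}e_i(h)$ for homogeneous polynomials $e_i$ of degree $n$. This property is preserved by sums and products. We write $p\succ0$ if the $e_i$ can be chosen to form a basis of the homogeneous polynomials of degree $n$.

**Theorem (Catlin–D'Angelo [14], in the form of [15, Theorem 2.1]).** *Let $p$ be a nonconstant Hermitian kernel with the following properties:*

- *$p(g,g)>0$ for $g\neq0$;*
- *the domain $\{g:p(g,g)<1\}$ is strongly pseudoconvex;*
- *$|p(g,h)|^2<p(g,g)p(h,h)$ for linearly independent $g,h$.*

*If $p'$ is a Hermitian kernel with $p'(g,g)>0$ for $g\neq0$, then $p^mp'\succ0$ for all sufficiently large $m$.*

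## III. The optimal lower bound

### A. The pointwise minimum

We first show that no lower bound better than the regularized one follows from the axioms.

**Theorem 1.** *Let $\mathbf D$ be a quantum relative entropy and let $\Xi$ be a channel pair. There is a channel relative entropy $\mathbb D$ that reduces to $\mathbf D$ on states and satisfies $\mathbb D(\Xi)=\mathbf D^{\rm reg}(\Xi)$. In particular,*

$$
\min_{\mathbb D}\mathbb D(\Xi)=D^{\rm reg}_{\min}(\Xi),
$$

*where the minimum is over all channel relative entropies.*

*Remark.* The minimizer may depend on $\Xi$. A smallest channel relative entropy exists if and only if $D^{\rm reg}_{\min}$ is additive.

### B. Non-additivity after regularization

Let $\mathcal U_\theta$ be conjugation by ${\rm diag}(1,e^{i\theta})$ on a qubit. We compare the identity channel with a slightly dephased rotation:

$$
\mathcal N_{\theta,\varepsilon}=(1-\varepsilon)\,\mathcal U_\theta+\varepsilon\,\mathcal U_{\theta+\pi},\qquad\Xi_{\theta,\varepsilon}=({\sf id},\mathcal N_{\theta,\varepsilon}).
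$$

**Theorem 2.** *Let $0<\theta<\pi$ and $0<\varepsilon\leq\min\{1/16,\sin^2\theta\}$. Then*

$$
D^{\rm reg}_{\min}(\Xi_{\theta,\varepsilon})\leq\min\Big\{\frac\theta\pi,\frac12\Big\}\log\frac1\varepsilon+2\log\frac1{\sin\theta}+6,\tag{4}
$$

*whereas*

$$
D_{\min}(\Xi_{\theta,\varepsilon}\otimes\Xi_{\pi-\theta,\varepsilon})\geq\log\frac1\varepsilon-1.\tag{5}
$$

For example, take $\theta=\pi/3$ and $\varepsilon=2^{-90}$. The two regularized values sum to less than $88$, while one joint use already gives at least $89$. In general, the ratio of (5) to the sum of the two bounds (4) tends to $2$ if first $\varepsilon\to0$ and then $\theta\to0$.

**Corollary 1.** *Let $0<\lambda<2$.*

1. *No channel relative entropy $\mathbb D_0$ satisfies $\mathbb D_0\leq\lambda\,\mathbb D$ for all channel relative entropies $\mathbb D$.*
2. *For each $\alpha\in[0,1)$, the same holds when both $\mathbb D_0$ and $\mathbb D$ are required to reduce to the Rényi divergence $D_\alpha$ on classical states.*

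*Remark.* For $\alpha\in[1,\infty]$, the regularized sandwiched divergence is the smallest such extension. It is minimal on states [19] and additive on channels [1, 7–9]. Thus the optimality theorem [1, Theorem 9] has an analogue at order $\alpha$ exactly when $\alpha\geq1$.

## IV. Minimality up to a factor of two

### A. A variational formula

**Definition 1.** A *potential* on $A$ is a psh function $u:\mathfrak L(A)\to[-\infty,\infty)$ with the following properties:

1. $u(I)=0$, and $u(\zeta c)=u(c)+\log|\zeta|$ for $\zeta\in\mathbb C$.
2. $u(c^\dagger)=u(c)$.
3. For all operators $g,h$ from $A$ to a common finite-dimensional space,

$$
2u(g^\dagger h)\leq u(g^\dagger g)+u(h^\dagger h).\tag{6}
$$

Matrix functions obeying a Cauchy–Schwarz inequality of this kind were studied by Lieb [18]. If $0\leq a\leq b$, we can choose $g,h$ with $g^\dagger g=g^\dagger h=a$ and $h^\dagger h=b$. Hence (6) implies $u(a)\leq u(b)$. Taking $g=I$ then gives $u(c)\leq\log\|c\|$.

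Every state $\rho$ on $A^{\otimes n}$ defines a potential, namely $\frac1n\log|{\rm Tr}[\rho\,c^{\otimes n}]|$. The next theorem says that arbitrary potentials perform no better than these.

**Theorem 3.** *Suppose $J_{\mathcal N}>0$. Then $D^{\rm reg}_{\min}(\mathcal M\|\mathcal N)$ is the supremum of all $R\geq0$ for which some potential $u$ satisfies*

$$
2u(X^\dagger V)\leq u(X^\dagger X)-R\qquad\forall X\in\mathfrak X.\tag{7}
$$

*Remark.* The formula involves one copy of the channels, but the class of potentials is infinite dimensional. We use it to construct input states and make no claim about computation.

### B. The main theorem

**Theorem 4.** *For every $m$ and all channel pairs $\Xi_1,\dots,\Xi_m$,*

$$
D^{\rm reg}_{\min}(\Xi_1\otimes\cdots\otimes\Xi_m)\leq2\sum_{i=1}^mD^{\rm reg}_{\min}(\Xi_i).\tag{8}
$$

*Moreover, there is a channel relative entropy $\mathbb D_*$, equal to $D_{\min}$ on states, such that*

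$$
\mathbb D_*(\Xi)\leq2\,\mathbb D(\Xi)
$$

*for every channel relative entropy $\mathbb D$ and every pair $\Xi$. In neither statement can $2$ be replaced by a smaller constant.*

*Remark.* No rank assumption is needed here. The factor two comes from the second property in Definition 1. Duality produces a function $v$ that has the other two properties but need not be symmetric. Averaging $v(c)$ with $v(c^\dagger)$ gives a potential and loses at most half of the rate.

## V. Outlook

### A. Applications to channel discrimination

By [6], $D^{\rm reg}_{\min}$ is the rate at which bits of asymmetric distinguishability can be distilled exactly from parallel channel uses. Theorems 2 and 4 show that pooling different channel pairs can nearly double the total rate. It can never do more, however many kinds of pairs are pooled.

The same holds for symmetric parallel discrimination when the first channel of each pair is an isometry. For a pure state $\psi$ and a state $\sigma$, let $F=\langle\psi|\sigma|\psi\rangle$. The least sum of the two error probabilities lies between $1-\sqrt{1-F}\geq F/2$ and $F$. Hence the optimal parallel error exponent of such a pair is $D^{\rm reg}_{\min}$.

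Finally, the sandwiched Rényi divergence satisfies

$$
\widetilde D_\alpha(\sigma\|\psi)=\frac{\alpha}{1-\alpha}D_{\min}(\psi\|\sigma)\qquad(\psi\text{ pure},\ \tfrac12\leq\alpha<1).\tag{9}
$$

By Theorem 2, $\widetilde D^{\rm reg}_\alpha$ is therefore not additive for any $\alpha\in[\frac12,1)$. In particular, the regularized channel fidelity is not multiplicative.

### B. Conclusions

The best lower bound implied by the axioms of [1] is $D^{\rm reg}_{\min}$. It is not itself a channel relative entropy, and two is the optimal factor within which a single channel relative entropy can approximate it.

Two questions remain. Our construction of $\mathbb D_*$ uses Zorn's lemma, and we do not give an explicit choice. Also, for extensions of $D_\alpha$ with $0<\alpha<1$, we have proved that the factor is at least two, but not that two suffices.

## References

[1] G. Gour, *Uniqueness and optimality of dynamical extensions of divergences*, arXiv:2006.13340.

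[2] G. Gour and M. Tomamichel, *Optimal extensions of resource measures and their applications*, arXiv:2006.12408.

[3] A. Acín, *Statistical distinguishability between unitary operations*, Phys. Rev. Lett. **87**, 177901 (2001).

[4] R. Duan, C. Guo, C.-K. Li and Y. Li, *Parallel distinguishability of quantum operations*, arXiv:1605.02294.

[5] A. Bílek, P. Lewandowska and R. Kukulski, *Parallel quantum channel discrimination and numerical ranges in tensor product subspaces*, arXiv:2609.20781.

[6] X. Wang and M. M. Wilde, *Resource theory of asymmetric distinguishability for quantum channels*, Phys. Rev. Research **1**, 033169 (2019).

[7] K. Fang, O. Fawzi, R. Renner and D. Sutter, *A chain rule for the quantum relative entropy*, arXiv:1909.05826.

[8] H. Fawzi and O. Fawzi, *Defining quantum divergences via convex optimization*, Quantum **5**, 387 (2021).

[9] K. Fang, G. Gour and X. Wang, *Towards the ultimate limits of quantum channel discrimination and quantum communication*, arXiv:2110.14842.

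[10] Y. Xu and K. Fang, *Finite attainment and efficient computation of regularized quantum channel relative entropy*, arXiv:2611.02425.

[11] N. Obrechkoff, *Sur un problème de Laguerre*, C. R. Acad. Sci. Paris **177**, 102 (1923). See also A. Eremenko and A. Fryntov, Proc. Amer. Math. Soc. **144**, 703 (2016).

[12] W. Bergweiler and A. Eremenko, *Distribution of zeros of polynomials with positive coefficients*, Ann. Acad. Sci. Fenn. Math. **40**, 375 (2015).

[13] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990).

[14] D. Catlin and J. D'Angelo, *An isometric imbedding theorem for holomorphic bundles*, Math. Res. Lett. **6**, 43 (1999).

[15] C. Tan and W.-K. To, *Characterization of polynomials whose large powers have all positive coefficients*, arXiv:1701.02040.

[16] B. Fuchssteiner, *Sandwich theorems and lattice semigroups*, J. Funct. Anal. **16**, 1 (1974).

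[17] T. Fritz, *Resource convertibility and ordered commutative monoids*, Math. Struct. Comput. Sci. **27**, 850 (2017).

[18] E. H. Lieb, *Inequalities for some operator and matrix functions*, Adv. Math. **20**, 174 (1976).

[19] M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016).

[20] M. Klimek, *Pluripotential Theory* (Oxford University Press, 1991).

[21] J. Duval and N. Sibony, *Polynomial convexity, rational convexity, and currents*, Duke Math. J. **79**, 487 (1995).

## Supplemental Material

### Proof of Theorem 1

Identify channel pairs that can be converted into each other by superchannels. The resulting classes form an ordered commutative monoid under $\otimes$.

The following lemma is a version of the sandwich theorem for semigroups [16]; see [17] for Hahn–Banach arguments in resource theories. We include a proof because we need infinite values.

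**Lemma 1.** *Let $G\leq H$ be functions from an ordered commutative monoid to $[0,\infty]$, with $H(1)=0$. Suppose $G$ is monotone and superadditive, and $H$ is subadditive. Then some monotone additive function lies between $G$ and $H$.*

*Proof.* The hypotheses are preserved along a chain of increasing functions $G$ and decreasing functions $H$. By Zorn's lemma, we may assume that $G$ cannot be increased and $H$ cannot be decreased. Both of the functions

$$
x\mapsto\lim_n\tfrac1nG(x^n),\qquad x\mapsto\sup_{y:\,H(y)<\infty}\big[G(xy)-H(y)\big]
$$

are monotone, superadditive, and between $G$ and $H$. So both equal $G$. This gives $G(x^n)=nG(x)$ and $G(xy)\leq G(x)+H(y)$.

Now fix $a$. By these two facts, the function

$$
x\mapsto\inf\{G(a^m)+H(y):x=a^my,\ m\geq0\}
$$

is subadditive and lies between $G$ and $H$. So it equals $H$, and evaluating at $x=a$ gives $H(a)\leq G(a)$. Thus $G=H$, and this function is monotone and additive. ∎

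To prove the theorem, take $G=\mathbf D^{\rm reg}$. Let $H=G$ on the classes of the pairs $\Xi^{\otimes m}\otimes\Sigma$, with $m\geq0$ and $\Sigma$ arbitrary, and let $H=\infty$ elsewhere. By (1), $H$ is subadditive. Lemma 1 gives a monotone additive function that agrees with $G$ on $\Xi$ and on all states. In particular, it is normalized.

For the last claim, take $\mathbf D=D_{\min}$. The matching inequality $\mathbb D\geq D^{\rm reg}_{\min}$ follows by applying the bound $\mathbb D\geq D_{\min}$ of [1] to tensor powers. ∎

### Proof of Theorem 2

For (5), send $\phi=(|00\rangle+|11\rangle)/\sqrt2$ through the two channels and test whether the output is $\phi$. The identity channels pass with certainty. The rotations produce a total phase $\pi$ unless exactly one phase flip occurs, so they pass with probability

$$
b=2\varepsilon(1-\varepsilon)\leq2\varepsilon.\tag{10}
$$

For (4), put $\omega=e^{i\theta}$, $s=\sin\theta$ and $\sigma=\min\{\theta/\pi,1/2\}$. The Kraus operators of $\mathcal N_{\theta,\varepsilon}$ are

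$$
L_0=\sqrt{1-\varepsilon}\,{\rm diag}(1,\omega),\qquad L_1=\sqrt\varepsilon\,{\rm diag}(1,-\omega).
$$

For a state $\rho$ of $n$ qubits we have

$$
\beta_\rho=\sum_{j_1,\dots,j_n}\big|{\rm Tr}[\rho\,L_{j_1}\otimes\cdots\otimes L_{j_n}]\big|^2.
$$

The polynomial $P(z)={\rm Tr}[\rho\,{\rm diag}(1,z)^{\otimes n}]$ has nonnegative coefficients, degree at most $n$, and $P(1)=1$. Moreover,

$$
{\rm diag}(1,z)=\frac{1+z/\omega}{2\sqrt{1-\varepsilon}}L_0+\frac{1-z/\omega}{2\sqrt\varepsilon}L_1.
$$

On the circle $|z-\omega|=\sqrt\varepsilon$, the squared moduli of these two coefficients sum to at most $2$. The Cauchy–Schwarz inequality therefore gives $|P(z)|^2\leq2^n\beta_\rho$ on this circle.

Let $z_j$ be the zeros of $P$, and put $d_j=\max\{|z_j-\omega|,\sqrt\varepsilon\}$. Average $\log|P|$ over the circle and use $|1-z_j|\leq d_j+2$. We obtain

$$
\tfrac12(n+\log\beta_\rho)\geq\sum_j\log\frac{d_j}{|1-z_j|}\geq n\log\frac s3-\sum_{j:\,d_j<s}\log\frac s{d_j}.\tag{11}
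$$

Let $\nu(r)$ count the zeros within distance $r<s$ of $\omega$. They lie in the open upper half-plane, and their conjugates are also zeros. Hence $\nu(r)\leq n/2$. Their arguments are at most $\theta+\arcsin r\leq\theta+\pi r/2$. When the last number is less than $\pi/2$, Obrechkoff's theorem gives $\nu(r)\leq n(\theta/\pi+r/2)$. In all cases $\nu(r)\leq n(\sigma+r/2)$, so

$$
\sum_{j:\,d_j<s}\log\frac s{d_j}=\frac1{\ln2}\int_{\sqrt\varepsilon}^s\frac{\nu(r)}r\,dr\leq\frac n2\Big(\sigma\log\frac1\varepsilon+\frac1{\ln2}\Big).
$$

Substituting into (11) proves (4), because $1+2\log3+1/\ln2<6$. ∎

### Proof of Corollary 1

Suppose $\mathbb D_0\leq\lambda\mathbb D$ for all $\mathbb D$. Theorem 1 gives $\mathbb D_0\leq\lambda D^{\rm reg}_{\min}$. For $\theta<\pi/2$, additivity of $\mathbb D_0$ and Theorem 2 then give

$$
\log\frac1\varepsilon-1\leq\mathbb D_0(\Xi_{\theta,\varepsilon})+\mathbb D_0(\Xi_{\pi-\theta,\varepsilon})\leq\lambda\Big(\frac12+\frac\theta\pi\Big)\log\frac1\varepsilon+O_\theta(1).
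$$

Letting $\varepsilon\to0$ and then $\theta\to0$ forces $\lambda\geq2$. This also proves the second claim for $\alpha=0$, since the minimizers from Theorem 1 equal $D_{\min}$ on states.

For $0<\alpha\leq\frac12$, apply Theorem 1 to the quantum relative entropy

$$
\mathbf D(\rho\|\sigma)=\frac\alpha{1-\alpha}\widetilde D_{1-\alpha}(\sigma\|\rho).
$$

It extends $D_\alpha$. By (9), it equals $D_{\min}$ when $\rho$ is pure. Hence $\mathbf D^{\rm reg}=D_{\min}^{\rm reg}$ on the pairs $\Xi_{\theta,\varepsilon}$, and the same argument applies.

For $\frac12<\alpha<1$, use $\mathbf D=\widetilde D_\alpha$ and the reversed pairs $(\mathcal N_{\theta,\varepsilon},{\sf id})$. By (9), the upper bounds are multiplied by $\alpha/(1-\alpha)$. So is the lower bound, because the test in (10) gives

$$
D_\alpha\big((b,1-b)\|(1,0)\big)=\frac\alpha{1-\alpha}\log\frac1b.
$$

Again $\lambda\geq2$. ∎

### Proof of Theorem 3

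For a state $\rho$ on $A^{\otimes n}$, apply (2) to $X^{\otimes n}$. This shows that the potential $\frac1n\log|{\rm Tr}[\rho\,c^{\otimes n}]|$ satisfies (7) with $R=-\frac1n\log\beta_\rho$. So the supremum is at least $D^{\rm reg}_{\min}$.

For the converse, fix a potential $u$ satisfying (7), and let $d=|A|$. If $d=1$, then $u(c)=\log|c|$ and the claim is (2). Assume $d\geq2$. The function $\max\{u,\log\|\cdot\|-R\}$ is also a potential satisfying (7), so we may assume

$$
\log\|c\|-R\leq u(c)\leq\log\|c\|.\tag{12}
$$

We will smooth $u$, make it pluriharmonic near the states, approximate it by a polynomial, and turn a power of that polynomial into an input state.

**Conventions.** Let $\mathfrak A=\{z\in\mathfrak L(A):{\rm Tr}\,z=1\}$, a complex affine space of dimension $k=d^2-1$. Write its points as $z=x+iy$, where $x,y$ are Hermitian, ${\rm Tr}\,x=1$ and ${\rm Tr}\,y=0$. A real function $F$ on $\mathfrak A$ is extended to matrices of nonzero trace by

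$$
F(c)=F(c/{\rm Tr}\,c)+\log|{\rm Tr}\,c|.
$$

For holomorphic functions we use $\log{\rm Tr}\,c$ instead.

For nonzero operators $g,h:A\to BE$, put

$$
\Delta_F(g,h)=F(g^\dagger g)+F(h^\dagger h)-2F(g^\dagger h).
$$

This is unchanged when $g$ or $h$ is rescaled. If ${\rm Tr}[g^\dagger h]\neq0$, we may therefore use the normal form

$$
|g|=1,\qquad h=g+v,\qquad{\rm Tr}[g^\dagger v]=0.
$$

In this normal form we define the Levi form

$$
\mathcal L_F(g,v)=\partial_\zeta\partial_{\bar\zeta}F\big((g+\zeta v)^\dagger(g+\zeta v)\big)\big|_{\zeta=0}.
$$

It depends only on the first two $x$-derivatives of $F$ on $\mathfrak D(A)$.

If $f$ is holomorphic near $\mathfrak D(A)$ and real on Hermitian matrices, then for small $v$,

$$
\Delta_{{\rm Re}f}(g,g+v)=\int_0^1\!\!\int_0^1\partial_a\partial_bf\big((g+av)^\dagger(g+bv)\big)\,da\,db=\mathcal L_f(g,v)+O(|v|^3).\tag{13}
$$

The implied constant depends only on bounds for the first three derivatives of $f$ within distance $O(|v|)$ of $\mathfrak D(A)$.

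**Step 1: smoothing.** Fix $0<\delta<\frac12$. Let $\mu$ be a probability measure with a smooth density on the Hermitian matrices of trace one, supported on states $\tau\geq I/(2d)$. Define

$$
\Lambda_\tau(c)=c+\delta\,{\rm Tr}[c]\,\tau,\qquad w(c)=\int u(\Lambda_\tau(c))\,d\mu(\tau),
$$

$$
U(c)=(1-2\delta)\,w(c)+\delta\log|c|+\delta\log|{\rm Tr}\,c|.
$$

The functions $w$ and $U$ are psh and invariant under $c\mapsto c^\dagger$.

**Lemma 2.** *The function $U$ has the following properties.*

*(a) It is Lipschitz on $\mathfrak A$, and its $x$-derivatives of each positive order are bounded there.*

*(b) There is $\kappa>0$ such that, for $|x|\leq3$ and all sufficiently small $y$,*

$$
U(x+iy)\geq U(x)-\tfrac12U''(x)[y,y]+\kappa|y|^2,
$$

*where $U''$ is the Hessian in $x$.*

*(c) In normal form, $\Delta_U(g,g+v)\geq\delta\log(1+|v|^2)$ and $\mathcal L_U(g,v)\geq\delta|v|^2$.*

*(d) For all nonzero $X\in\mathfrak X$, $\Delta_U(X,V)\geq R_\delta$, where $R_\delta\to R$ as $\delta\to0$.*

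*Proof.* (a) By (12), $u(z+\delta\tau)-\log\|z\|$ is bounded uniformly in $z\in\mathfrak A$ and $\tau$. The function $w$ is a convolution in $x$, and the derivatives of its kernel have integral zero. Hence the $x$-derivatives of $w$ are bounded, and so is its oscillation on unit balls.

For a real unit direction $e$, plurisubharmonicity gives $\partial^2_{x,e}w+\partial^2_{y,e}w\geq0$ in the sense of distributions. Radial mollifications of a psh function converge to it pointwise. We conclude:

> $(*)$ If $\partial_{x,e}^2w\leq a$ near a segment in the direction $ie$, then $t\mapsto w(z+ite)+at^2/2$ is convex along that segment.

With the bounds just obtained, $(*)$ shows that $w$ is Lipschitz in $y$ as well. On $\mathfrak A$ the term $\log|z|$ has bounded derivatives, and the trace term vanishes.

(b) By (a), the function $x\mapsto w(x+iy)-w(x)$ is uniformly $O(|y|)$ and has bounded fourth derivatives. Second differences with step $|y|^{1/4}$ show that its second derivatives are $O(|y|^{1/2})$.

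Apply $(*)$ to the segment from $x-iy$ to $x+iy$, with $e=y/|y|$ and $a=w''(x)[e,e]+O(|y|^{1/2})$. Since $w$ is even in $y$, we get

$$
w(x+iy)\geq w(x)-\tfrac12w''(x)[y,y]-O(|y|^{5/2}).
$$

For $\ell(z)=\ln|z|$, direct expansion gives

$$
\ell(x+iy)-\ell(x)+\tfrac12\ell''(x)[y,y]=\frac{|x|^2|y|^2-({\rm Tr}[xy])^2}{|x|^4}+O(|y|^4).
$$

The numerator is at least $|y|^2/d$, because ${\rm Tr}\,x=1$ and ${\rm Tr}\,y=0$. This proves (b).

(c) The function $w$ satisfies (6) because each $\Lambda_\tau$ is completely positive. So does $\log|c|$, since

$$
|g^\dagger h|^2={\rm Tr}[gg^\dagger hh^\dagger]\leq|g^\dagger g|\,|h^\dagger h|.
$$

Let $F$ be either of these two functions. The function $h\mapsto F(h^\dagger h)$ dominates the psh function $h\mapsto2F(g^\dagger h)-F(g^\dagger g)$, with equality at $h=g$. Hence $\mathcal L_F\geq0$. The trace term contributes $\delta\log(1+|v|^2)$ to $\Delta_U$ and $\delta|v|^2/\ln2$ to $\mathcal L_U$.

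(d) By (3), there is $Y\in\mathfrak X$ with $Y^\dagger V=\delta\,{\rm Tr}[X^\dagger V]\tau$ and $\|Y\|\leq C\delta|X|$. Here $C$ depends only on the channels. Put $\epsilon=2dC^2\delta$. Then

$$
(X+Y)^\dagger(X+Y)\leq(1+\epsilon)\big(X^\dagger X+Y^\dagger Y/\epsilon\big)\leq(1+\epsilon)\Lambda_\tau(X^\dagger X).
$$

Applying (7) to $X+Y$ gives

$$
2u(\Lambda_\tau(X^\dagger V))\leq u(\Lambda_\tau(X^\dagger X))+\log(1+\epsilon)-R.
$$

Also $u(\Lambda_\tau(I))\geq0$, and the other two terms of $U$ contribute nonnegatively to $\Delta_U$. So we may take $R_\delta=(1-2\delta)(R-\log(1+\epsilon))$. ∎

**Step 2: a holomorphic model near the states.** Keep $\delta$ fixed. Let $C_0\geq1$ bound the absolute value of the Laplacian $\nabla_x^2U$. For small $t>0$, put

$$
\eta=2C_0t^2,\qquad r=2\sqrt{\eta/\kappa}.
$$

Thus $r$ is a fixed multiple of $t$. Let $\Gamma$ be the standard Gaussian density on the traceless Hermitian matrices, continued analytically. Define

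$$
f(x+iy)=\int U(x+t\xi)\,\Gamma(\xi-iy/t)\,d\xi-\eta\,{\rm Tr}[(x+iy)^2].
$$

The first term is the entire extension of a Gaussian convolution. So $f$ is holomorphic on $\mathfrak A$ and real on Hermitian matrices.

We have $|\Gamma(\xi-ia)|=e^{|a|^2/2}\Gamma(\xi)$. By Lemma 2(a), the first three derivatives of $f$ are therefore bounded uniformly in $t$ on any region $|x|\leq3$, $|y|=O(t)$. On such a region, Taylor expansion under the integral gives

$$
{\rm Re}f(x+iy)=U(x)-\tfrac12U''(x)[y,y]+\tfrac{t^2}2\nabla_x^2U(x)-\eta|x|^2+O(t^3).\tag{14}
$$

On $\mathfrak D(A)$, the first two $x$-derivatives of $f$ converge uniformly to those of $U$ as $t\to0$. Hence, for small $t$,

$$
\mathcal L_f(g,v)\geq\tfrac\delta2|v|^2.\tag{15}
$$

Consider the two tubes

$$
T=\{|x|\leq3,\ |y|\leq2r\},\qquad T_0=\{|x|<2,\ |y|<r\}.
$$

By (14) and Lemma 2(b), for small $t$ we have

$$
U-{\rm Re}f\geq\kappa|y|^2+\eta|x|^2-\eta/2\qquad\text{on }T.
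$$

Equation (14) also bounds $U-f$ from above on $\mathfrak D(A)$, where $|x|\leq1$. Together these give

$$
U-{\rm Re}f\geq3\eta\ \text{ on }T\setminus T_0,\qquad U-{\rm Re}f<2\eta\ \text{ near }\mathfrak D(A).\tag{16}
$$

Define $W=\max\{{\rm Re}f,\,U-3\eta\}$ on $T$, and $W=U-3\eta$ outside $T_0$. By (16), the two definitions agree on the overlap. The function $W$ is Lipschitz on $\mathfrak A$, is invariant under $z\mapsto z^\dagger$, equals ${\rm Re}f$ near $\mathfrak D(A)$, and satisfies

$$
U-3\eta\leq W\leq U+\eta.\tag{17}
$$

Its homogeneous extension obeys $2^{W(c)}\leq C|c|^{1-\delta}|{\rm Tr}\,c|^\delta$. Setting $W=-\infty$ on traceless matrices therefore makes $2^W$ continuous on $\mathfrak L(A)$.

We claim that, for small $t$,

$$
\Delta_W(g,h)>0\quad\text{for all linearly independent }g,h.\tag{18}
$$

This is clear if ${\rm Tr}[g^\dagger h]=0$. Otherwise use the normal form, with $v\neq0$. There are three cases.

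- If $W(g^\dagger h)=U(g^\dagger h)-3\eta$, then (17) gives $\Delta_W\geq\Delta_U>0$.
- If $\delta\log(1+|v|^2)>8\eta$, then (17) gives $\Delta_W\geq\Delta_U-8\eta>0$.
- In the remaining case, $\Delta_W=\Delta_{{\rm Re}f}$ and $|v|=O(t)$. The error in (13) is then uniform in $t$, and (15) gives $\Delta_W>0$.

Finally, (17) and Lemma 2(d) give

$$
\Delta_W(X,V)\geq R':=R_\delta-8\eta\qquad\text{for nonzero }X\in\mathfrak X.\tag{19}
$$

**Step 3: a polynomial.** Keep $\delta$ and $t$ fixed. In this step, $C$ denotes constants independent of $n$. We use the standard method of cutting off a holomorphic function and correcting it with Hörmander's theorem; see, for example, [21].

Let $0\leq\chi\leq1$ be smooth, equal to one on $T_0$, and supported in $T$. For $n\delta\geq2$, the weight $e^{-\varphi}=|z|^42^{-2nU}$ has $\varphi$ psh on $\mathfrak A$, because $U$ contains the term $\delta\log|z|$. Also $|z|^2=1/d+|z-I/d|^2$ is comparable to $1+|z-I/d|^2$. Hörmander's theorem and (16) give a function $q$ with

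$$
\bar\partial q=2^{nf}\,\bar\partial\chi,\qquad\int_{\mathfrak A}|q|^2\,2^{-2n(U-3\eta)}\leq C.
$$

The function $P=\chi2^{nf}-q$ is entire, and $\int|P|^22^{-2nW}\leq C$.

Apply the mean value inequality on balls of radius $1/n$, using that $W$ and $U$ are Lipschitz. We apply it to $P$ everywhere, and to $q$ near $\mathfrak D(A)$, where $q$ is holomorphic. With (16), this gives

$$
|P|\leq Cn^k2^{nW}\ \text{ on }\mathfrak A,\qquad\big|P\,2^{-nf}-1\big|\leq Cn^k2^{-n\eta}\ \text{ near }\mathfrak D(A).\tag{20}
$$

The neighborhood in the second estimate does not depend on $n$.

By the first estimate, $P$ is a polynomial of degree at most $n$. Replacing it by $\frac12\big(P(z)+\overline{P(z^\dagger)}\big)$ preserves (20). Extend it to a homogeneous polynomial of degree $n$ on $\mathfrak L(A)$. Then

$$
p(g,h)=P(g^\dagger h)
$$

is a Hermitian kernel on the operators $A\to BE$.

For large $n$, this kernel satisfies the hypotheses of the Catlin–D'Angelo theorem:

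- Positivity on the diagonal follows from (20).
- The functions $f_n=f+\frac1n\log(P2^{-nf})$ converge to $f$ near $\mathfrak D(A)$, together with all derivatives. By (15), $\mathcal L_{f_n}(g,v)\geq\frac\delta4|v|^2$. Thus the Levi form of $\log p(g,g)$ is positive transverse to $\mathbb Cg$, which is strong pseudoconvexity.
- By (13) for $f_n$, the strict Cauchy–Schwarz inequality holds when $0<|v|\leq v_0$, with $v_0$ independent of $n$. The remaining linearly independent pairs with $|g|=|h|=1$ lie in the compact set where $|{\rm Tr}[g^\dagger h]|^2\leq(1+v_0^2)^{-1}$. By (18), $2^{-\Delta_W}$ is bounded away from one there, and (20) gives the strict inequality.

The same hypotheses hold for the restriction of $p$ to $\mathfrak X$. Moreover, (19) and (20) give

$$
|P(X^\dagger V)|^2<\lambda\,P(X^\dagger X)\quad(0\neq X\in\mathfrak X),\qquad\lambda=Cn^{2k}2^{-nR'}P(I).\tag{21}
$$

**Step 4: an input state.** Fix such an $n$. On $\mathfrak X$, define the Hermitian kernel

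$$
a(X,Y)=P(X^\dagger V)P(V^\dagger Y)/\lambda.
$$

It satisfies $a\succeq0$. By (21) and the Catlin–D'Angelo theorem, there is $m_0$ such that for all $m\geq m_0$ we have $p^m\succ0$ on all operators $A\to BE$, and $p^m(p-a)\succ0$ on $\mathfrak X$.

On $\mathfrak X$ it follows that

$$
p^m-p^{m_0}a^{m-m_0}=\sum_{j=0}^{m-m_0-1}p^{m-1-j}(p-a)\,a^j\succeq0.
$$

Since $p^{m_0}\succ0$, there is $C_1>0$ with $C_1p^{m_0}-a^{m_0}\succeq0$. Hence

$$
C_1p^m-a^m\succeq0\quad\text{on }\mathfrak X,\qquad m\geq m_0.\tag{22}
$$

Put $N=nm$. Let $\rho$ be the unique permutation-invariant operator on $A^{\otimes N}$ with ${\rm Tr}[\rho\,c^{\otimes N}]=P(c)^m$. It is Hermitian, and its trace is $P(I)^m$.

The operators $g^{\otimes N}$ span all permutation-invariant operators $G:A^{\otimes N}\to(BE)^{\otimes N}$. So $p^m\succeq0$ implies ${\rm Tr}[\rho\,G^\dagger G]\geq0$ for all such $G$. Taking $G=V^{\otimes N}\Pi_-$, where $\Pi_-$ projects onto the negative part of $\rho$, shows that $\rho\geq0$.

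In the same way, (22) implies

$$
\big|{\rm Tr}[\rho\,X^\dagger V^{\otimes N}]\big|^2\leq C_1\lambda^m\,{\rm Tr}[\rho\,X^\dagger X]
$$

for permutation-invariant $X\in\mathfrak X^{\otimes N}$. Averaging an arbitrary $X$ over permutations leaves the left side unchanged and, by convexity, does not increase the right side. So the inequality holds for every $X\in\mathfrak X^{\otimes N}$.

By (2), the state $\rho/{\rm Tr}\rho$ has $\beta\leq C_1(\lambda/P(I))^m$. Letting $m\to\infty$ yields

$$
D^{\rm reg}_{\min}(\mathcal M\|\mathcal N)\geq R_\delta-8\eta-\tfrac1n\log(Cn^{2k}).
$$

Now let $n\to\infty$, then $t\to0$, and finally $\delta\to0$. ∎

### Proof of Theorem 4

The idea is to use operators $X$ for which $X^\dagger V$ has numerical range in a narrow sector. Sector angles add under tensor products, as in [3, 4]. For $m\geq1$, define

$$
\gamma_m(\Xi)=\sup_{X\in\mathfrak X}\ \min_\pm\ \lambda_{\min}\Big(2\,{\rm Re}\big[(1\pm im)X^\dagger V\big]-X^\dagger X\Big).
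$$

Taking $X=0$ shows that $\gamma_m(\Xi)\geq0$.

**Lemma 3.** *For all channel pairs $\Xi_1,\dots,\Xi_m$,*

$$
D_{\min}(\Xi_1\otimes\cdots\otimes\Xi_m)\leq2m-\sum_{j=1}^m\log\gamma_m(\Xi_j).
$$

*Proof.* We may assume that each $\gamma_m(\Xi_j)$ is positive. Choose $0<b_j<\gamma_m(\Xi_j)$, and choose $X_j$ attaining at least $b_j$. Write $X_j^\dagger V_j=H_j+iG_j$ with $H_j,G_j$ Hermitian. Then

$$
2H_j\geq X_j^\dagger X_j+b_jI,\qquad\pm G_j\leq H_j/m.
$$

Thus $X_j^\dagger V_j=H_j^{1/2}(I+iT_j)H_j^{1/2}$, with $T_j$ Hermitian and $\|T_j\|\leq1/m$.

The operator $\bigotimes_j(I+iT_j)$ is normal. Its eigenvalues have modulus at least one and argument in $[-1,1]$, so their real parts exceed $\frac12$. With $X=\bigotimes_jX_j$ and $b=\prod_jb_j$, we obtain

$$
{\rm Re}[X^\dagger V]\geq\tfrac12\bigotimes_jH_j\geq2^{-m-1}(X^\dagger X+bI).
$$

Let $\rho$ be any input state, and put $s={\rm Tr}[\rho X^\dagger X]$. By (2), $\beta_\rho s\geq4^{-m-1}(s+b)^2$. Hence $s>0$ and $\beta_\rho\geq4^{-m}b$. Let each $b_j$ increase to $\gamma_m(\Xi_j)$. ∎

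**Lemma 4.** *Let $\Xi=(\mathcal M,\mathcal N)$ with $J_{\mathcal N}>0$. For every fixed $m$,*

$$
\limsup_{n\to\infty}-\tfrac1n\log\gamma_m(\Xi^{\otimes n})\leq2D^{\rm reg}_{\min}(\Xi).
$$

*Proof.* Suppose that $R>0$ and that $\gamma_m(\Xi^{\otimes n})\leq2^{-nR}$ along a subsequence. We show that $D_{\min}^{\rm reg}(\Xi)\geq R/2$.

The minimum in the definition of $\gamma_m(\Xi^{\otimes n})$ can be written as a minimum over operators $\rho_\pm\geq0$ whose sum $\rho$ is a state. The objective is affine in $\rho_\pm$ and concave in $X$. By the minimax theorem, we can choose $\rho_\pm$ so that, with

$$
Z_n=(1+im)\rho_++(1-im)\rho_-,
$$

every $X\in\mathfrak X^{\otimes n}$ satisfies

$$
2\,{\rm Re}\,{\rm Tr}[Z_nX^\dagger V^{\otimes n}]-{\rm Tr}[\rho X^\dagger X]\leq2^{-nR}.
$$

Optimizing over complex multiples of $X$ gives

$$
\big|{\rm Tr}[Z_nX^\dagger V^{\otimes n}]\big|^2\leq2^{-nR}\,{\rm Tr}[\rho X^\dagger X].\tag{23}
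$$

Put $P_n(c)={\rm Tr}[Z_nc^{\otimes n}]$. For $a\geq0$ we have

$$
{\rm Tr}[\rho\,a^{\otimes n}]={\rm Re}\,P_n(a)\leq|P_n(a)|.
$$

Combining this with the Cauchy–Schwarz inequality for $\rho_\pm$, and with (23), gives

$$
|P_n(g^\dagger h)|^2\leq(1+m^2)\,|P_n(g^\dagger g)|\,|P_n(h^\dagger h)|,
$$

$$
|P_n(X^\dagger V)|^2\leq2^{-nR}\,|P_n(X^\dagger X)|\qquad(X\in\mathfrak X).
$$

Also $|P_n(c)|\leq\sqrt{1+m^2}\,\|c\|^n$ and $|P_n(I)|\geq1$.

Let $v_0=\limsup\frac1n\log|P_n|$ along the subsequence. It satisfies (6) and (7), and it is therefore monotone on positive matrices. Its upper semicontinuous regularization $v$ is psh [20] and has the first property in Definition 1.

The two inequalities survive regularization. Fix $\epsilon>0$. For all $c$ close to $g^\dagger h$, the matrix

$$
\begin{pmatrix}g^\dagger g+\epsilon I&c\\c^\dagger&h^\dagger h+\epsilon I\end{pmatrix}
$$

is positive, so it is the Gram matrix of two operators. Applying (6) for $v_0$ to them gives

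$$
2v(g^\dagger h)\leq v(g^\dagger g+\epsilon I)+v(h^\dagger h+\epsilon I).
$$

Similarly, by (3), every $c$ close to $X^\dagger V$ equals $Y^\dagger V$ for some $Y\in\mathfrak X$ with $Y^\dagger Y\leq X^\dagger X+\epsilon I$. Hence

$$
2v(X^\dagger V)\leq v(X^\dagger X+\epsilon I)-R.
$$

Letting $\epsilon\to0$ and using upper semicontinuity shows that $v$ satisfies (6) and (7).

Now set $u(c)=\frac12\big(v(c)+v(c^\dagger)\big)$. Composition with an antilinear map preserves plurisubharmonicity, so $u$ is a potential. By (6), $2v(V^\dagger X)\leq v(X^\dagger X)$. Together with (7) for $v$, this gives

$$
2u(X^\dagger V)=v(X^\dagger V)+v(V^\dagger X)\leq u(X^\dagger X)-R/2.
$$

Theorem 3 now gives $D^{\rm reg}_{\min}(\Xi)\geq R/2$. ∎

*Proof of Theorem 4.* Suppose first that every $J_{\mathcal N_j}>0$. Apply Lemma 3 to the pairs $\Xi_j^{\otimes n}$, divide by $n$, and use Lemma 4. This proves (8).

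In general, let $\mathcal R_j$ be the completely depolarizing channel, and put

$$
\Xi_j^\epsilon=\big(\mathcal M_j,\ (1-\epsilon)\mathcal N_j+\epsilon\mathcal R_j\big).
$$

The second channel has a positive definite Choi matrix, and it dominates $(1-\epsilon)\mathcal N_j$ in the completely positive order. Therefore

$$
D^{\rm reg}_{\min}(\Xi_j^\epsilon)\leq D^{\rm reg}_{\min}(\Xi_j)-\log(1-\epsilon).
$$

For a fixed number of copies and a fixed input, $\beta_\rho$ is continuous in $\epsilon$, since the support projection does not depend on $\epsilon$. Taking the supremum over inputs and numbers of copies gives

$$
D^{\rm reg}_{\min}\Big(\bigotimes_j\Xi_j\Big)\leq\liminf_{\epsilon\to0}D^{\rm reg}_{\min}\Big(\bigotimes_j\Xi_j^\epsilon\Big).
$$

These two estimates extend (8) to all pairs.

To construct $\mathbb D_*$, take $G=D^{\rm reg}_{\min}$ and define

$$
H(\Xi)=\inf\Big\{D_{\min}(\Sigma)+2\sum_{j=1}^mG(\Xi_j)\Big\}.
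$$

The infimum is over all ways of writing the class of $\Xi$ as $\Sigma\otimes\Xi_1\otimes\cdots\otimes\Xi_m$, with $m\geq0$. The function $H$ is subadditive. By (1) and (8), it satisfies $G\leq H\leq2G$, and it equals $D_{\min}$ on states.

Lemma 1 gives a channel relative entropy $\mathbb D_*$ between $G$ and $H$. It equals $D_{\min}$ on states, and

$$
\mathbb D_*\leq2D^{\rm reg}_{\min}\leq2\,\mathbb D
$$

for every channel relative entropy $\mathbb D$. Theorem 2 and Corollary 1 show that the constant is optimal in both statements. ∎
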